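\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\tT}{\bm{\mathcal{T}}}
\newcommand{\tP}{\bm{\mathcal{P}}}
\newcommand{\tN}{\bm{\mathcal{N}}}
\newcommand{\F}{\mathrm{F}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Diag}{Diag}

\title{A Weighted-Shift Approach to\\ Low-Multilinear-Rank Tensor Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work gives a short and self-contained proof of the main results of Lebeau,
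Chatelain and Couillet on the unfoldings of a spiked Gaussian tensor: the
deterministic equivalent of the resolvent, the positions of the isolated
eigenvalues and the alignments of their eigenvectors with the signal. After a
classical change of basis, the noise is close in spectral norm to $S+S^\top$,
where $S$ is an explicit weighted shift. The results then follow by expanding a
square and summing a geometric series. The argument rests on rotational
invariance and scalar tail bounds, and assumes no limit theorem about random
matrices. It also covers repeated, critical and subcritical spikes. As a
complement, we correct the hypothesis of the same authors' guarantee for
higher-order orthogonal iteration and prove it with a sharper rate.
\end{abstract}

\section{Introduction}

Data indexed by several modes, such as space, time and subject, are naturally
stored in a tensor, and the information they carry is often modeled as a
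low-rank component hidden in noise. One of the cheapest ways to look for this
component is to flatten the tensor along each mode and keep the leading singular
vectors. It is therefore useful to know when this succeeds, and how well.

\citet{LCC} answer both questions for Gaussian noise and a signal of bounded
multilinear rank. Their formulae are simple, and the purpose of the present work
is to give them an equally simple proof. Section~\ref{sec:problem} recalls the
problem, Section~\ref{sec:related} reviews the existing proofs and the ideas we
borrow, and Section~\ref{sec:summary} outlines the argument.

\subsection{Low-Rank Tensor Estimation by Unfolding}\label{sec:problem}

We observe a tensor of order $d\geqslant3$,
\begin{equation}\label{eq:model}
\tT=\tP+\frac1{\sqrt N}\,\tN\quad\in\R^{n_1\times\dots\times n_d},
\end{equation}
where $\tP$ is deterministic and $\tN$ has independent standard Gaussian
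entries. As $N\to+\infty$, each $n_\ell$ is of order $N$, the order $d$ is fixed
and the multilinear rank $(r_1,\dots,r_d)$ of $\tP$ stays bounded. The truncated
multilinear SVD (MLSVD, \citealp{DDVb}) estimates the $\ell$-th singular
subspace of $\tP$ by the $r_\ell$ leading left singular vectors of the unfolding
$T^{(\ell)}$. This matrix has $\Theta(N)$ rows and $\Theta(N^{d-1})$ columns.
Its leading singular vectors undergo a transition of BBP type \citep{BBP} when
$\|\tP\|_\F$ is of order $N^{(d-2)/4}$, the scale predicted by \citet{MR}.

\subsection{Related Work}\label{sec:related}

The proof of \citet{LCC} derives an equation for the mean resolvent with Stein's
lemma and controls fluctuations with the Poincar\'e--Nash inequality. It then
confines the noise spectrum through a refined expansion of the mean Stieltjes
transform and the Helffer--Sj\"ostrand formula. The spikes are located with a
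$3r_\ell\times3r_\ell$ determinant and the alignments are computed as residues.
\citet{SMG} have recently applied a similar resolvent scheme to symmetric
tensors.

The spike formulae had been obtained for long matrices by \citet{Feldman}, for
distinct signal strengths, and by \citet{BHH}, for rank one. Both works start
from the determinantal equation of \citet{BGN12}. The first feeds it with an
edge bound and convergence rates for Stieltjes transforms, the second with an
isotropic local law. In the Gaussian case one can also discard the signal--noise
cross terms and quote the semicircle law of \citet{BaiYin}, a sharp norm bound
and the perturbation theorem of \citet{BGN11}. This is quick to write, but the
quoted theorems contain the whole phase transition.

A more elementary route is taken by \citet{Peng} for the eigenvalues of the
deformed GOE and of spiked covariance matrices. It uses the min--max principle,
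as we do. The upper bound there comes from Slepian's lemma, a stratified net and
Gaussian concentration. The lower bound comes from test vectors built with the
resolvent of a minor and evaluated with the limiting spectral law.

The works closest to ours are those on tridiagonal models. \citet{Trotter} used
such models to derive limiting spectral distributions, and \citet{Silverstein}
to bound extreme eigenvalues. \citet{BV1,BV2} observed that the reduction can be
made to fix the directions of the spikes, and used it to study critical
fluctuations (see also \citealp{Bloemendal}). Our Lemma~\ref{lem:band} is their
band form, which we reprove. The link between outliers, atoms of spectral
measures and Jacobi matrices appears in \citet{Noiry}, \citet{NR} and
\citet{ADT}. Finally, the sequences $(w^k)$ and the parametrization $z=w+1/w$
are standard in the spectral theory of Jacobi matrices (e.g., \citealp{KS}). We
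claim none of these ingredients. Our contribution is the short path from the
band form to the complete statements of \citet{LCC}.

\subsection{Summary of Contributions}\label{sec:summary}

Let $M$ be the Gram matrix of an unfolding, suitably centered and scaled. Let
the $r$ columns of $X$ be the signal directions, and let the diagonal matrix $R$
hold their signal-to-noise ratios. The proof consists of three facts.
\begin{itemize}
\item In spectral norm, $M=XRX^\top+S+S^\top+o(1)$, where $S$ shifts an
orthonormal basis by $r$ steps, with weights decreasing slowly from $1$ to $0$.
This is the only probabilistic step.
\item For all $t>0$, we have $S+S^\top+tXX^\top\preceq(t+1/t)I$. This follows by
expanding a square, and bounds each eigenvalue from above.
\item For $0<|w|<1$, an explicit matrix $V$ whose columns have coordinates
$1,w,w^2,\dots$ satisfies $(M-(w+1/w)I)V=X(R-I/w)+o(1)$. For non-real $w$ this
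gives the deterministic equivalent. For real $w$ it gives the matching lower
bound on the eigenvalues, and the alignments.
\end{itemize}
No determinant, contour integral, comparison inequality or concentration
inequality for functions of a matrix is needed. The semicircle law and the
confinement of the noise spectrum, on which the proofs of the spike formulae
reviewed above rely, are here by-products.

Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:analysis} states
the main results and the three facts above. Section~\ref{sec:hooi} is an
independent complement on higher-order orthogonal iteration (HOOI), and
Section~\ref{sec:conclusion} concludes. The main proof occupies
Appendices~\ref{app:shift} to~\ref{app:spike}.

\section{Preliminaries on Tensors and Random Matrices}\label{sec:prelim}

\subsection{General Notations}

We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean and spectral norms,
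and $\|\cdot\|_\F$ for the Frobenius norm. Singular values $s_i(\cdot)$ and
eigenvalues $\lambda_i(\cdot)$ are sorted from largest to smallest. The relation
$A\preceq B$ means that $B-A$ is positive semidefinite. For vectors and
matrices, $\bigO(\cdot)$ and $o(\cdot)$ refer to $\|\cdot\|$ as $N\to+\infty$. A
matrix is \emph{standard Gaussian} if its entries are independent
$\mathcal N(0,1)$ variables, and $\chi_k$ is the law of the norm of a standard
Gaussian vector in $\R^k$.

\subsection{Tensors and Their Unfoldings}

The unfolding $T^{(\ell)}$ of $\tT$ is the matrix with the same entries, whose
rows are labeled by the $\ell$-th index and whose columns are labeled by all the
others. The unfoldings of $\tP$ and $\tN$ are denoted $P^{(\ell)}$ and
$G^{(\ell)}$. The integer $r_\ell$ is the rank of $P^{(\ell)}$, and the columns
of $X^{(\ell)}\in\R^{n_\ell\times r_\ell}$ form an orthonormal basis of its
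range. Outer and Kronecker products are written $\otimes$ and $\boxtimes$.

\subsection{Tools from Random Matrix Theory}

\begin{definition}[Deterministic equivalent]
A sequence of deterministic $n\times n$ matrices $\bar Q$ is a deterministic
equivalent of a sequence of random matrices $Q$ if
\[
a^\top(Q-\bar Q)b\to0\qquad\text{and}\qquad\tfrac1n\Tr A(Q-\bar Q)\to0
\]
almost surely, whenever $a,b\in\R^n$ and $A\in\R^{n\times n}$ are deterministic
with bounded norms.
\end{definition}

For $z\in\C\setminus\R$, the two roots of
\begin{equation}\label{eq:m}
m^2+zm+1=0
\end{equation}
have product $1$. Since $z=-m-1/m$, neither is real or of modulus $1$. Let
$m(z)$ be the root with $|m(z)|<1$. As $\Im z=(|m|^{-2}-1)\Im m$, it is also the
root with $\Im m\,\Im z>0$, that is, the Stieltjes transform of the semicircle
distribution $\frac1{2\pi}\sqrt{4-x^2}\,\mathrm dx$ on $[-2,2]$.

\begin{lemma}[Scalar tails]\label{lem:tail}
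If $g\sim\mathcal N(0,1)$, $h\sim\chi_k$ and $\tau>0$, then both
$\mathbb P(|g|\geqslant\tau)$ and $\mathbb P(|h-\sqrt k|\geqslant\tau)$ are at
most $2e^{-\tau^2/2}$.
\end{lemma}
\begin{proof}
Both are Chernoff bounds. For $h$, the upper tail at $y\sqrt k$ with $y>1$, or
the lower tail with $0<y<1$, is at most
$(y^2e^{1-y^2})^{k/2}\leqslant e^{-k(y-1)^2/2}$, because $\log y\leqslant y-1$.
\end{proof}

\section{Analysis of Truncated MLSVD with a Weighted Shift}\label{sec:analysis}

\subsection{Random Matrix Results}

Fix a mode $\ell\in[d]$ in Model~\eqref{eq:model} and drop it from the notation.
Thus $T=P+G/\sqrt N$ has $n=n_\ell$ rows and $p=\prod_{\ell'\neq\ell}n_{\ell'}$
columns, and $G$ is standard Gaussian. Set
\[
\mu_N=\frac pN,\qquad\sigma_N=\frac{\sqrt{np}}N,\qquad
M=\frac{TT^\top-\mu_NI}{\sigma_N},\qquad\rho_q=\frac{s_q^2(P)}{\sigma_N}.
\]
Throughout this section we assume, as \citet{LCC} do, that
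$\|\tP\|_\F^2/\sigma_N$ is bounded. The signal-to-noise ratios $\rho_q$ are then
bounded too.

\begin{theorem}[Deterministic equivalent]\label{thm:de}
For every $z\in\C\setminus\R$, the matrix
\[
\bar Q(z)=\Big(\frac1{\sigma_N}PP^\top+\frac1{m(z)}I\Big)^{-1}
\]
is a deterministic equivalent of $Q(z)=(M-zI)^{-1}$, and
$\frac1n\Tr Q(z)\to m(z)$ almost surely.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:de}.
\end{proof}

\begin{corollary}[Limiting spectral distribution]
Almost surely, the empirical distribution of the eigenvalues of $M$ converges
weakly to the semicircle distribution.
\end{corollary}
\begin{proof}
Almost surely, $\frac1n\Tr Q(z)\to m(z)$ on a countable dense subset of
$\C\setminus\R$, hence on all of it by equicontinuity. Pointwise convergence of
Stieltjes transforms to that of a probability measure implies weak convergence
\citep[Theorem~2.4.4]{AGZ}.
\end{proof}

The next result is the phase transition itself. Let $\hat u_q$ be a unit left
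singular vector of $T$ associated with $s_q(T)$.

\begin{theorem}[Spike behavior]\label{thm:spike}
Let $q\in[r_\ell]$ and $t_q=\max(\rho_q,1)$. Almost surely,
\[
\frac{s_q^2(T)-\mu_N}{\sigma_N}=t_q+\frac1{t_q}+o(1)
\qquad\text{and}\qquad
\|X^\top\hat u_q\|^2=1-\frac1{t_q^2}+o(1).
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:spike}.
\end{proof}

The theorem of the same name in \citet{LCC} is the case $\rho_q>1$. Here the
$\rho_q$ need not converge, be distinct, or stay away from $1$. Summing over $q$
gives the reconstruction performance of truncated MLSVD: with
$\hat U=[\hat u_1,\dots,\hat u_{r_\ell}]$, almost surely,
\[
\frac1{r_\ell}\|X^\top\hat U\|_\F^2
=\frac1{r_\ell}\sum_{q=1}^{r_\ell}\max(1-\rho_q^{-2},0)+o(1).
\]

\subsection{Reduction to a Weighted Shift}

Both theorems are read off the same normal form. The alignments do not depend on
the basis chosen for the range of $P$, so we may take $X$ from a singular value
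decomposition
\begin{equation}\label{eq:svd}
P=\sqrt{\sigma_N}\,XR^{1/2}Y^\top,\qquad R=\Diag(\rho_1,\dots,\rho_r),
\end{equation}
where $X\in\R^{n\times r}$ and $Y\in\R^{p\times r}$ are deterministic with
orthonormal columns. We allow zeros in $R$, so that $r\geqslant1$ is bounded but
may exceed the rank of $P$. The implicit constants below do not depend on $X$
or $Y$.

\begin{proposition}[Shift form]\label{prop:shift}
Outside an event of probability $\bigO(Ne^{-\sqrt N/2})$, there is an
orthonormal basis $e_1,\dots,e_n$ of $\R^n$ such that $X=[e_1,\dots,e_r]$ and
\begin{equation}\label{eq:shift}
M=XRX^\top+S+S^\top+\bigO(N^{-1/4}),\qquad
S=\sum_{j=1}^{n-r}\sqrt{1-j/n}\;e_{j+r}e_j^\top.
\end{equation}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:shift}.
\end{proof}

The basis is random, but the matrix of $S$ in this basis is not. Since
$\|S\|\leqslant1$, the case $P=0$ already confines the spectrum of the noise to
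$[-2,2]$, up to $\bigO(N^{-1/4})$. The next lemma is deterministic.

\begin{lemma}[Two properties of the shift]\label{lem:shift}
For every $t>0$,
\begin{equation}\label{eq:square}
S+S^\top+tXX^\top\preceq(t+1/t)I.
\end{equation}
Fix $w\in\C$ with $0<|w|<1$, and let $V=V(w)$ have columns
$v_q=\sum_{k\geqslant0}w^ke_{q+kr}$ for $q\in[r]$, where $e_j=0$ if $j>n$. Then
\begin{gather}
X^\top V=I,\qquad V^*V=\frac{I}{1-|w|^2}+o(1),\label{eq:gram}\\
\big(S+S^\top-(w+1/w)I\big)V=-X/w+\bigO(1/N).\label{eq:geom}
\end{gather}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:lemma}.
\end{proof}

Combining \eqref{eq:shift}, \eqref{eq:gram} and \eqref{eq:geom} yields the
central identity
\begin{equation}\label{eq:key}
\big(M-(w+1/w)I\big)V=X(R-I/w)+\bigO(N^{-1/4}).
\end{equation}
It explains the formulae of Theorem~\ref{thm:spike}. The $q$-th column of
$X(R-I/w)$ vanishes at $w=1/\rho_q$, and this value lies in the unit disk
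exactly when $\rho_q>1$. The vector $v_q$ is then an approximate eigenvector
with eigenvalue $\rho_q+1/\rho_q$. Its coordinates are $1,w,w^2,\dots$, so a
fraction $1-w^2=1-\rho_q^{-2}$ of its squared norm lies on the signal direction.

\section{One Step of Higher-Order Orthogonal Iteration}\label{sec:hooi}

Truncated MLSVD is commonly refined with HOOI \citep{DDVa}. Start from matrices
$U_0^{(\ell)}\in\R^{n_\ell\times r_\ell}$ with orthonormal columns, which may
depend on $\tT$, and let $K^{(\ell)}=\boxtimes_{\ell'\neq\ell}U_0^{(\ell')}$.
One iteration returns the matrix $U_1^{(\ell)}$ of the $r_\ell$ leading left
singular vectors of $T^{(\ell)}K^{(\ell)}$. The signal retained by the
initialization is measured by
\[
\Lambda_N=\min_{\ell\in[d]}s_{r_\ell}(P^{(\ell)}K^{(\ell)})
=\min_{\ell\in[d]}\ \min_x\|x^\top P^{(\ell)}K^{(\ell)}\|,
\]
where $x$ runs over the unit vectors in the range of $X^{(\ell)}$. No bound on
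$\|\tP\|_\F$ is assumed in this section.

\begin{theorem}[Recovery in one iteration]\label{thm:hooi}
Almost surely, if $\Lambda_N\to+\infty$, then for every $\ell\in[d]$,
\[
\frac1{r_\ell}\|X^{(\ell)\top}U_1^{(\ell)}\|_\F^2=1-\bigO(\Lambda_N^{-2}).
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:hooi}.
\end{proof}

The proof is a standard perturbation argument, of the kind used by \citet{ZX}
and \citet{LRYZ}. The corresponding theorem of \citet{LCC} involves the quantity
$L_N$ obtained by letting $x$ run over the columns of $X^{(\ell)}$ only. It
claims an error $\bigO(\|\tP\|_\F/L_N^2)$ for any initialization, provided
$L_N^2\gg\|\tP\|_\F\gg1$. If $L_N$ is also minimized over the choice of the
bases $X^{(\ell)}$, it equals $\Lambda_N$, and Theorem~\ref{thm:hooi} gives that
claim with a better rate. For a single fixed choice of bases, the claim can
fail.

\begin{remark}[One basis is not enough]
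Take $d=3$, $n_\ell=N$ and orthonormal vectors $f_1,f_2,f_3$. Let
$\tP=N(f_1^{\otimes3}+f_2^{\otimes3})$, $X^{(\ell)}=[f_1,f_2]$ and
$U_0^{(\ell)}=[(f_1+f_2)/\sqrt2,\,f_3]$. Then
\[
T^{(\ell)}K^{(\ell)}=\tfrac N2\,[f_1+f_2,\,0,\,0,\,0]+E,
\]
where $\sqrt NE$ is an $N\times4$ standard Gaussian matrix. Thus $L_N=N/2$ and
$\|\tP\|_\F=\sqrt2N$. Almost surely $E^\top E\to I$, so the last three columns
give $s_2(T^{(\ell)}K^{(\ell)})\geqslant1-o(1)$. For $y=(f_1-f_2)/\sqrt2$ we get
$\|y^\top U_1^{(\ell)}\|\leqslant\|y^\top E\|/s_2(T^{(\ell)}K^{(\ell)})\to0$.
The alignment is therefore at most $1/2+o(1)$.
\end{remark}

\section{Concluding Remarks}\label{sec:conclusion}

Up to a vanishing error, the matrix $M$ is the adjacency matrix of $r$ disjoint
weighted paths, one for each signal direction, with a loop of weight $\rho_q$ at
the first vertex of the $q$-th path. This is why the spikes do not interact, and
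why each has its own transition at $\rho_q=1$.

The reduction relies on the rotational invariance of Gaussian noise, which is
the setting in which \citet{LCC} state and prove their theorems. For other noise
distributions, or for sharp estimates near the threshold, the methods of
\citet{Feldman} and \citet{BHH} give information that this argument does not.

\appendix

\section{Proof of Proposition~\ref{prop:shift}}\label{app:shift}

Since $n=\Theta(N)$ and $p=\Theta(N^{d-1})$ with $d\geqslant3$, we have
$n/\sqrt p=\bigO(1)$, and we may assume $r<n<p$.

\subsection{The Band Form}

\begin{lemma}[{\citealp[Section~2.2]{BV2}}]\label{lem:band}
Let $G$ be an $n\times p$ standard Gaussian matrix. There is a random orthogonal
matrix $O$, fixing the first $r$ coordinate vectors, such that
$O^\top GG^\top O=LL^\top$, where $L\in\R^{n\times n}$ satisfies
\[
L_{j,j}\sim\chi_{p-j+1},\qquad
L_{i,j}\sim\mathcal N(0,1)\ \text{ for }j<i<j+r,\qquad
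L_{j+r,j}\sim\chi_{n-j-r+1},
\]
and all the other entries of $L$ are zero.
\end{lemma}
\begin{proof}
For $j=1,\dots,n$, we apply two Householder reflections. Before step $j$, the
block formed by rows $j,\dots,n$ and columns $j,\dots,p$ is standard Gaussian.

First act on columns $j,\dots,p$ so that the top row of this block becomes
$(L_{j,j},0,\dots,0)$, where $L_{j,j}$ is its norm. The reflection depends only
on that row, so the other rows of the block remain standard Gaussian.

Next, if $j+r\leqslant n$, act on rows $j+r,\dots,n$ so that the part of column
$j$ in these rows becomes $(L_{j+r,j},0,\dots,0)^\top$, where $L_{j+r,j}$ is its
norm. The reflection depends only on column $j$, so the block formed by rows
$j+1,\dots,n$ and columns $j+1,\dots,p$ remains standard Gaussian.

Column $j$ now has the stated law. Step $j$ does not alter earlier rows, which
vanish in columns $\geqslant j$, or earlier columns, which vanish in rows
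$\geqslant j+r$. We end with the matrix $[L,\,0]$, and no reflection acting on
rows has involved the first $r$ of them.
\end{proof}

\subsection{Replacing the Entries by Their Typical Values}

By \eqref{eq:svd}, $\sqrt N\,T=(np)^{1/4}XR^{1/2}Y^\top+G$. Therefore
\begin{equation}\label{eq:expand}
M=XRX^\top+\frac{GG^\top-pI}{\sqrt{np}}
+\frac{XR^{1/2}(GY)^\top+(GY)R^{1/2}X^\top}{(np)^{1/4}}.
\end{equation}
Write $G$ in a deterministic orthonormal basis of $\R^n$ that starts with the
columns of $X$. It is still standard Gaussian, so Lemma~\ref{lem:band} provides
an orthonormal basis $e_1,\dots,e_n$, starting with the same columns, in which
$GG^\top$ has matrix $LL^\top$. We work in this basis.

Apply Lemma~\ref{lem:tail} with $\tau=N^{1/4}$ to $\|GY\|_\F\sim\chi_{nr}$ and
to the at most $(r+1)n$ nonzero entries of $L$. All these deviations are below
$N^{1/4}$ outside an event of probability $\bigO(Ne^{-\sqrt N/2})$. The last
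term of \eqref{eq:expand} is then $\bigO((n/p)^{1/4})=\bigO(N^{-1/4})$.
Moreover, $|\sqrt{p-j+1}-\sqrt p|\leqslant n/\sqrt p$ and
$|\sqrt{n-j-r+1}-\sqrt{n-j}|\leqslant\sqrt r$. Hence every entry of
$L-\sqrt p\,I-\sqrt n\,S$ is $\bigO(N^{1/4})$. This matrix has at most $r+1$
nonzero diagonals, so its spectral norm is $\bigO(N^{1/4})$ as well. In other
words, $L=\sqrt p\,I+\sqrt n\,\tilde S$ with $\tilde S=S+\bigO(N^{-1/4})$, and
\[
\frac{LL^\top-pI}{\sqrt{np}}
=\tilde S+\tilde S^\top+\sqrt{n/p}\;\tilde S\tilde S^\top
=S+S^\top+\bigO(N^{-1/4}).
\]
Substituting this into \eqref{eq:expand} gives \eqref{eq:shift}.\qed

\section{Proof of Lemma~\ref{lem:shift}}\label{app:lemma}

The definition of $S$ gives $SS^\top\preceq I-XX^\top$. Inequality
\eqref{eq:square} follows from
\[
0\preceq\tfrac1t(I-tS)(I-tS)^\top=\tfrac1tI-S-S^\top+tSS^\top.
\]

The vectors $v_q$ have disjoint supports in the basis $(e_j)$, and
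$\|v_q\|^2\to\sum_{k\geqslant0}|w|^{2k}$. Their components along
$e_1,\dots,e_r$ form the identity matrix. This is \eqref{eq:gram}.

Let $\alpha_j=\sqrt{1-j/n}$ for $j\leqslant n-r$ and $\alpha_j=0$ otherwise, so
that $0\leqslant1-\alpha_j\leqslant(j+r)/n$ for all $j\in[n]$. The vector
$(S+S^\top)v_q$ is supported on the indices $j=q+kr\leqslant n$. Its coordinate
there is
\[
\alpha_qw\quad\text{if }k=0,\qquad\qquad
\alpha_{j-r}w^{k-1}+\alpha_jw^{k+1}\quad\text{if }k\geqslant1.
\]
With every weight replaced by $1$, these are exactly the coordinates of
$(w+1/w)v_q-e_q/w$. The replacement changes the vector by at most
$\frac{2r}n\sum_{k\geqslant0}(k+2)|w|^{k-1}=\bigO(1/N)$ in norm, which proves
\eqref{eq:geom}.\qed

\section{Proof of Theorem~\ref{thm:de}}\label{app:de}

Let $a,b$ be deterministic with bounded norms. In \eqref{eq:svd}, add two
orthonormal columns to $X$ so that its range contains $a$ and $b$. Add also two
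orthonormal columns to $Y$ and two zeros to $R$. This changes neither $Q$ nor
$\bar Q$.

Take $w=-m(z)$, so that $w+1/w=z$ by \eqref{eq:m}, and set $D=R-I/w$. Since
$1/w$ is not real, $\|D^{-1}\|$ is bounded. Since
$\bar Q=(XRX^\top-I/w)^{-1}$, we have $X^\top\bar QX=D^{-1}$. Multiply
\eqref{eq:key} by $X^\top Q$ on the left and by $D^{-1}$ on the right. Using
$X^\top V=I$ and $\|Q\|\leqslant1/|\Im z|$, we obtain
\[
X^\top\bar QX=D^{-1}=X^\top QX+\bigO(N^{-1/4}).
\]
Thus $a^\top(Q-\bar Q)b=\bigO(N^{-1/4})$ outside an event of probability
$\bigO(Ne^{-\sqrt N/2})$, with constants that are uniform in $a$ and $b$.

If $f_1,\dots,f_n$ is the canonical basis, then
$\frac1n\Tr A(Q-\bar Q)=\frac1n\sum_i(A^\top f_i)^\top(Q-\bar Q)f_i$ is an
average of $n$ such bilinear forms. It is therefore $\bigO(N^{-1/4})$ outside an
event of probability $\bigO(N^2e^{-\sqrt N/2})$. The Borel--Cantelli lemma gives
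both almost sure limits. Finally, $\bar Q-m(z)I$ has bounded rank and bounded
norm, so $A=I$ gives $\frac1n\Tr Q\to m(z)$.\qed

\section{Proof of Theorem~\ref{thm:spike}}\label{app:spike}

Take $r=r_\ell$. By the Borel--Cantelli lemma, almost surely \eqref{eq:shift}
holds for all large $N$. Fix such an outcome. It suffices to show that every
subsequence has a further subsequence along which the conclusions hold, so we
may assume that $r$ is constant and that $R$ converges. The formulae to be
proved are continuous in $\rho_q$. We may thus replace $R$ by its limit, after
which \eqref{eq:shift} and \eqref{eq:key} hold with errors $o(1)$. Write
$t=\max(\rho_q,1)$ and $\xi=t+1/t$. Recall that $u=\hat u_q$ is an eigenvector
of $M$ with eigenvalue $\lambda_q(M)=(s_q^2(T)-\mu_N)/\sigma_N$.

\subsection{Eigenvalues}

On the orthogonal complement of $e_1,\dots,e_{q-1}$, the quadratic form of
$XRX^\top$ is at most that of $tXX^\top$. By \eqref{eq:shift},
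\eqref{eq:square} and the min--max principle, $\lambda_q(M)\leqslant\xi+o(1)$.

Conversely, fix $0<w<1$. Let $v=Vc$, where $c\in\R^r$ is a unit vector supported
on its first $q$ coordinates. By \eqref{eq:key} and \eqref{eq:gram}, uniformly
in $c$,
\[
\frac{v^\top Mv}{\|v\|^2}
=w+\frac1w+(1-w^2)\Big(c^\top Rc-\frac1w\Big)+o(1)
\geqslant2w+(1-w^2)\rho_q+o(1).
\]
This bounds the Rayleigh quotient on a subspace of dimension $q$, so
$\liminf\lambda_q(M)\geqslant2w+(1-w^2)\rho_q$. As $w\uparrow1/t$, the
right-hand side tends to $\xi$. Hence $\lambda_q(M)\to\xi$.

\subsection{Eigenvector Alignments}

\paragraph{Above the threshold.}
Suppose $t>1$. Take $w=1/t$ and $c=wRX^\top u$. The eigenvalue equation and
\eqref{eq:geom} give, respectively,
\[
(\xi I-S-S^\top)\,u=XRX^\top u+o(1),\qquad
(\xi I-S-S^\top)\,Vc=XRX^\top u+o(1).
\]
Since $\|S+S^\top\|\leqslant2<\xi$, it follows that $u=Vc+o(1)$. By
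\eqref{eq:gram}, $X^\top u=c+o(1)$ and $1=\|u\|^2=\|c\|^2/(1-w^2)+o(1)$.
Therefore $\|X^\top u\|^2\to1-w^2=1-t^{-2}$.

\paragraph{At or below the threshold.}
Suppose $t=1$, so that $\lambda_q(M)\to2$. Fix $j\in[r]$ and $0<w<1$ with
$w\rho_j\neq1$. Multiplying the $j$-th column of \eqref{eq:key} by $-wu^\top$
gives $(1-w)^2\,u^\top v_j=(1-w\rho_j)\,u^\top e_j+o(1)$. By \eqref{eq:gram},
\[
\limsup|u^\top e_j|\leqslant\frac{(1-w)^2}{|1-w\rho_j|\sqrt{1-w^2}}.
\]
As $w\uparrow1$, this bound tends to $0$, whether or not $\rho_j=1$. Hence
$X^\top u\to0$.\qed

\section{Proof of Theorem~\ref{thm:hooi}}\label{app:hooi}

Let $\nu$ be the maximum of $\langle\tN,a_1\otimes\dots\otimes a_d\rangle$ over
unit vectors $a_\ell\in\R^{n_\ell}$. We bound it with the net argument of
\citet{TS}. By comparing volumes, the unit sphere of $\R^{n_\ell}$ has a
$\frac1{2d}$-net with at most $(1+4d)^{n_\ell}$ points. Moving the $d$ arguments
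to these nets one at a time loses at most $\nu/2$. Hence
\[
\mathbb P(\nu>2\tau)\leqslant(1+4d)^{n_1+\dots+n_d}\cdot2e^{-\tau^2/2}.
\]
Taking $\tau$ to be a large multiple of $\sqrt N$ shows that
$\nu=\bigO(\sqrt N)$ almost surely.

Fix $\ell$ and drop it from the notation. Write $TK=PK+E$ with $E=GK/\sqrt N$.
Whatever the initialization, $E$ has a bounded number of columns, each of norm
at most $\nu/\sqrt N$. So $\|E\|=\bigO(1)$. Let the diagonal matrix $\Sigma$
hold the $r$ leading singular values of $TK$, which are at least
$\Lambda_N-\|E\|$, and let $Z$ hold the corresponding right singular vectors.
Then $U_1=(PK+E)Z\Sigma^{-1}$ for large $N$. Since $(I-XX^\top)P=0$,
\[
1-\frac1r\|X^\top U_1\|_\F^2=\frac1r\|(I-XX^\top)EZ\Sigma^{-1}\|_\F^2
\leqslant\Big(\frac{\|E\|}{\Lambda_N-\|E\|}\Big)^2=\bigO(\Lambda_N^{-2}),
\]
as claimed.\qed

\begin{thebibliography}{99}

\bibitem[Abi~Younes et~al.(2025)]{ADT}
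C.~Abi~Younes, X.~Ding, and T.~Trogdon. A Lanczos-based algorithmic approach for
spike detection in large sample covariance matrices. arXiv:2504.03066, 2025.

\bibitem[Anderson et~al.(2010)]{AGZ}
G.~W. Anderson, A.~Guionnet, and O.~Zeitouni. \emph{An Introduction to Random
Matrices}. Cambridge University Press, 2010.

\bibitem[Bai and Yin(1988)]{BaiYin}
Z.~D. Bai and Y.~Q. Yin. Convergence to the semicircle law. \emph{Ann. Probab.},
16(2):863--875, 1988.

\bibitem[Baik et~al.(2005)]{BBP}
J.~Baik, G.~Ben~Arous, and S.~P\'ech\'e. Phase transition of the largest
eigenvalue for nonnull complex sample covariance matrices. \emph{Ann. Probab.},
33(5):1643--1697, 2005.

\bibitem[Ben~Arous et~al.(2023)]{BHH}
G.~Ben~Arous, D.~Z. Huang, and J.~Huang. Long random matrices and tensor
unfolding. \emph{Ann. Appl. Probab.}, 33(6B):5753--5780, 2023.

\bibitem[Benaych-Georges and Nadakuditi(2011)]{BGN11}
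F.~Benaych-Georges and R.~R. Nadakuditi. The eigenvalues and eigenvectors of
finite, low rank perturbations of large random matrices. \emph{Adv. Math.},
227(1):494--521, 2011.

\bibitem[Benaych-Georges and Nadakuditi(2012)]{BGN12}
F.~Benaych-Georges and R.~R. Nadakuditi. The singular values and vectors of low
rank perturbations of large rectangular random matrices. \emph{J. Multivariate
Anal.}, 111:120--135, 2012.

\bibitem[Bloemendal(2011)]{Bloemendal}
A.~Bloemendal. \emph{Finite Rank Perturbations of Random Matrices and Their
Continuum Limits}. PhD thesis, University of Toronto, 2011.

\bibitem[Bloemendal and Vir\'ag(2013)]{BV1}
A.~Bloemendal and B.~Vir\'ag. Limits of spiked random matrices I. \emph{Probab.
Theory Related Fields}, 156:795--825, 2013.

\bibitem[Bloemendal and Vir\'ag(2016)]{BV2}
A.~Bloemendal and B.~Vir\'ag. Limits of spiked random matrices II. \emph{Ann.
Probab.}, 44(4):2726--2769, 2016.

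\bibitem[De~Lathauwer et~al.(2000a)]{DDVa}
L.~De~Lathauwer, B.~De~Moor, and J.~Vandewalle. On the best rank-1 and
rank-$(R_1,R_2,\dots,R_N)$ approximation of higher-order tensors. \emph{SIAM J.
Matrix Anal. Appl.}, 21(4):1324--1342, 2000a.

\bibitem[De~Lathauwer et~al.(2000b)]{DDVb}
L.~De~Lathauwer, B.~De~Moor, and J.~Vandewalle. A multilinear singular value
decomposition. \emph{SIAM J. Matrix Anal. Appl.}, 21(4):1253--1278, 2000b.

\bibitem[Feldman(2023)]{Feldman}
M.~J. Feldman. Spiked singular values and vectors under extreme aspect ratios.
\emph{J. Multivariate Anal.}, 196:105187, 2023.

\bibitem[Killip and Simon(2003)]{KS}
R.~Killip and B.~Simon. Sum rules for Jacobi matrices and their applications to
spectral theory. \emph{Ann. of Math.}, 158(1):253--321, 2003.

\bibitem[Lebeau et~al.(2025)]{LCC}
H.~Lebeau, F.~Chatelain, and R.~Couillet. A random matrix approach to
low-multilinear-rank tensor approximation. \emph{J. Mach. Learn. Res.}, 26, 2025.

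\bibitem[Luo et~al.(2020)]{LRYZ}
Y.~Luo, G.~Raskutti, M.~Yuan, and A.~R. Zhang. A sharp blockwise tensor
perturbation bound for orthogonal iteration. arXiv:2008.02437, 2020.

\bibitem[Montanari and Richard(2014)]{MR}
A.~Montanari and E.~Richard. A statistical model for tensor PCA. In
\emph{Advances in Neural Information Processing Systems}, volume~27, 2014.

\bibitem[Noiry(2019)]{Noiry}
N.~Noiry. Spectral measures of spiked random matrices. arXiv:1903.11731, 2019.

\bibitem[Noiry and Rouault(2020)]{NR}
N.~Noiry and A.~Rouault. Large deviations for spectral measures of some spiked
matrices. arXiv:2009.12541, 2020.

\bibitem[Peng(2012)]{Peng}
M.~Peng. Eigenvalues of deformed random matrices. arXiv:1205.0572, 2012.

\bibitem[Silverstein(1985)]{Silverstein}
J.~W. Silverstein. The smallest eigenvalue of a large dimensional Wishart
matrix. \emph{Ann. Probab.}, 13(4):1364--1368, 1985.

\bibitem[Szwagier et~al.(2026)]{SMG}
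T.~Szwagier, X.~Mai, and J.~H. de~Morais~Goulart. A random matrix analysis of
symmetric tensor unfolding. arXiv:2611.05137, 2026.

\bibitem[Tomioka and Suzuki(2014)]{TS}
R.~Tomioka and T.~Suzuki. Spectral norm of random tensors. arXiv:1407.1870, 2014.

\bibitem[Trotter(1984)]{Trotter}
H.~F. Trotter. Eigenvalue distributions of large Hermitian matrices; Wigner's
semi-circle law and a theorem of Kac, Murdock, and Szeg\H{o}. \emph{Adv. Math.},
54(1):67--82, 1984.

\bibitem[Zhang and Xia(2018)]{ZX}
A.~Zhang and D.~Xia. Tensor SVD: statistical and computational limits.
\emph{IEEE Trans. Inform. Theory}, 64(11):7311--7338, 2018.

\end{thebibliography}
\end{document}
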